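# The worst-case number of true gene trees needed by constrained triplet consensus under the multi-species coalescent

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** STELAR estimates a species tree by maximizing triplet agreement with the gene trees. Its polynomial-time version, constrained triplet consensus (CTC), may use only the subtree-bipartitions that occur in the gene trees. Islam et al. proved that this estimator is statistically consistent under the multi-species coalescent, but gave no bound on the number of genes it needs.

**Results:** Consider independent true gene trees from a species tree on $n\ge6$ taxa whose internal branches have length at least $f$ coalescent units, where $f\le1$. Let $\varepsilon\le1/2$ be the allowed error probability. We prove that $O(e^{\kappa/f}\log(n/\varepsilon))$ genes suffice for constrained CTC, where $\kappa=\frac34\arccos^2(-\frac13)\approx2.738$. For $n\ge(3/f)^3$, this many are necessary in the worst case, up to an absolute constant factor. In the same range, the worst-case number of genes needed for a bipartition cover, the corresponding condition for ASTRAL, is $\Theta(\sqrt f\,e^{\pi^2/(6f)}\log(n/\varepsilon))$. For every $n\ge6$ we determine both numbers up to a factor polynomial in $2/f$.

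**Conclusions:** On large trees, confining the search to splits seen in the gene trees raises the worst-case data requirement from quadratic to exponential in $1/f$.

**Keywords:** phylogenomics; multi-species coalescent; triplet consensus; sample complexity; bipartition cover

## Background

Incomplete lineage sorting makes gene trees differ from the species tree, and the multi-species coalescent (MSC) is the standard model of this process [1, 2]. Summary methods estimate the species tree from many gene trees. ASTRAL [3] maximizes quartet agreement, and STELAR [4] maximizes rooted triplet agreement. Both achieve polynomial running time by building their search space from pieces of the input trees.

Islam et al. [4, Theorem 0.1] proved that the exact and constrained versions of STELAR are statistically consistent. For the constrained version, their proof waits until some gene tree equals the whole species tree, and it gives no rate.

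The closest quantitative results concern ASTRAL. Shekhar, Roch and Mirarab [5] showed that its exact version needs $\Theta(f^{-2}\log n)$ genes in the worst case when the shortest branch length $f$ is small. The constrained version also needs a *bipartition cover*: every bipartition of the species tree must occur in some gene tree. Uricchio, Warnow and Rosenberg [6] gave a sufficient number of genes for such a cover. Shekhar et al. [5, Section 4.2] asked for tighter bounds, and left open whether the exact and constrained versions have very different data requirements.

The best bound we know of is due to McNulty [7], who showed that balanced trees delay coalescence the most. Both [6] and [7] use the event that the lineages of a clade all merge before leaving the branch above it. This event is sufficient for the clade to appear but not necessary, and neither paper gives a matching lower bound. Exact recursions for the probability of a clade on a given species tree appear in [8].

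We determine the worst-case data requirement of constrained CTC and of the bipartition cover. The bounds match up to absolute constants when $n\ge(3/f)^3$, and up to a power of $2/f$ otherwise. As $f\to0$ with $nf\to\infty$, our cover bound is smaller than that of [7] by a factor of at least $\exp((\pi^2/12-o(1))/f)$.

## Methods

We use the classical duality between the coalescent and the Wright–Fisher diffusion [9], written in Fisher's angular coordinate [10]. We first bound the generating function of the number of lineages leaving a subtree. We then use the reversibility of the diffusion to treat everything above a node as one more subtree, in the spirit of Felsenstein's pulley principle [11]. The use of balanced trees as extremal examples follows [7]. The concentration step, and the use of long branches to create independent subproblems, follow [5].

### Definitions and notation

Let $\mathcal T(n,f)$ be the set of rooted binary species trees on $n$ taxa whose internal branches have length at least $f$. One lineage is sampled per taxon. Each pair of lineages in the same branch coalesces at rate 1, and the branch above the root is infinite. Pendant branch lengths do not affect gene tree topologies.

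We write $T_v$ for the subtree below a node $v$, and $L(T_v)$ for its leaf set, which is a *clade*. The *subtree-bipartition* at an internal node is the unordered pair of clades of its children. A *bipartition* is the division of all the taxa obtained by deleting a branch.

A tree is *balanced* if the two subtrees at every internal node differ by at most one leaf. A *planted tree* is a rooted binary tree with a finite branch, the *stem*, above its root. The stem is not counted as an internal branch. The *generating function* of a planted tree is $G(x)=\mathbb E\,x^K$ for $0\le x\le1$, where $K$ is the number of lineages at the top of the stem.

Logarithms are natural unless marked otherwise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We use four standard facts.

- **(F1)** Deleting some lineages from the MSC leaves the MSC on the remaining lineages.
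- **(F2)** Suppose a rooted triplet or unrooted quartet of the species tree has internal length $t$. A gene tree displays it with probability $1-\frac23e^{-t}$, and displays each alternative with probability $\frac13e^{-t}$ [2, 5].
- **(F3)** In Kingman's coalescent on $s\ge2$ lineages, the expected time to the last coalescence is less than 2. A given lineage waits an expected time $2/s$ for its first coalescence [12]. For $0<j<s$, the last coalescence joins a given set of $j$ lineages to the others with probability $2/\big((s-1)\binom sj\big)$ [13].
- **(F4)** (Harris's inequality [14].) Two bounded functions of independent real variables have nonnegative covariance if both are nonincreasing in every coordinate. The covariance is nonpositive if one is nonincreasing and the other is nondecreasing.

### Problem definition

Constrained CTC [4] is the following problem.

- **Input:** rooted binary gene trees $gt_1,\dots,gt_k$ on the same $n$ taxa.
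- **Output:** a tree sharing the largest total number of triplets with the input, among the binary trees each of whose subtree-bipartitions occurs in some $gt_i$.

Throughout, the gene trees are independent true gene trees under the MSC. Let $k_3(n,f,\varepsilon)$ be the least number of genes from which on, for every $T\in\mathcal T(n,f)$, the tree $T$ is the unique solution with probability at least $1-\varepsilon$. Define $k_2(n,f,\varepsilon)$ in the same way for the event that the gene trees form a bipartition cover. The index $q\in\{2,3\}$ records that a branch cuts a tree into two parts and a node cuts it into three.

Put
$$\varphi(x)=\arccos(2x-1),\qquad \ell(\psi)=-2\log\cos(\psi/2),$$
so that $x=\cos^2(\varphi/2)$ and $\ell(\varphi(x))=\log(1/x)$. Define
$$\kappa_q=\frac{q\,\varphi(1/q)^2}{q+1},\qquad 
\Phi_q(n,f)=\min_{0\le\psi<\pi}\left\{\frac{q\,(\varphi(1/q)-\psi)^2}{(q+1)f}+n\,\ell(\psi)\right\}.$$
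Thus $\kappa_3=\frac34\arccos^2(-\frac13)$ and $\kappa_2=\pi^2/6$.

**Theorem 0.1** *Let $q\in\{2,3\}$, $n\ge6$, $0<f\le1$ and $0<\varepsilon\le1/2$.*

*(a) We have*
$$k_q(n,f,\varepsilon)\le C f^{(3-q)/2}e^{\kappa_q/f}\log(n/\varepsilon).$$

*(b) If $n\ge(3/f)^3$, then*
$$k_q(n,f,\varepsilon)\ge c\,f^{(3-q)/2}e^{\kappa_q/f}\log(n/\varepsilon).$$

*(c) With no further condition on $n$,*
$$(f/2)^C\le\frac{k_q(n,f,\varepsilon)}{e^{\Phi_q(n,f)}\log(n/\varepsilon)}\le(2/f)^C.$$

The proof is completed in the Results section. Lemma 0.2(a) below gives
$$\frac{\kappa_q}{f+3/n}\le\Phi_q(n,f)\le\min\Big\{\frac{\kappa_q}f,\ n\log q\Big\}.\tag{1}$$
So the exponent in (c) is always of order $\min\{n,1/f\}$, and it is $(1+o(1))\kappa_q/f$ when $nf\to\infty$.

### Counting the lineages that leave a subtree

Let
$$\mathcal L=\tfrac12x(1-x)\,\partial_x^2=\tfrac12\big(\partial_\varphi^2-\cot\varphi\,\partial_\varphi\big).$$
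Since $\mathcal Lx^j=\binom j2(x^{j-1}-x^j)$, a generating function evolves along a branch by $\partial_tG=\mathcal LG$. At a node, the generating functions of the two incoming branches multiply. Lengthening the stem can only increase $G$.

For $R>0$ and $M\ge0$, define the function of Hopf–Lax type
$$S_{R,M}(x)=\inf_{0\le\psi<\pi}\left\{\frac{(\varphi(x)-\psi)^2}{2R}+M\ell(\psi)\right\}.$$
Also put $S_{R,\infty}=\varphi^2/(2R)$, with minimizer $\psi=0$. Then $\Phi_q(n,f)=S_{R/q,n}(1/q)$ for $R=(q+1)f/2$.

**Lemma 0.2**

*(a) $S_{R,M}$ is nonincreasing in $R$ and nondecreasing in $M$. For $M,M'>0$,*
$$\frac{\varphi^2}{2(R+2/M)}\le S_{R,M}\le\min\Big\{\frac{\varphi^2}{2R},\,M\log\frac1x\Big\},\qquad S_{R,M+M'}\le S_{R,M}+M'\log\frac1x.$$

*(b) $\sum_{i=1}^jS_{R,M_i}\le S_{R/j,\,M_1+\dots+M_j}$, with equality when the $M_i$ are equal.*

*(c) If $0<M_1,M_2<\infty$, $M=M_1+M_2$ and $R=(M_1^2R_1+M_2^2R_2)/M^2$, then $S_{R_1,M_1}+S_{R_2,M_2}\ge S_{R,M}$.*

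*(d) Let $0<M\le\infty$ and $0<x<1$. Put $u=\partial_\varphi S_{R,M}$ and $\tau=\tan(\varphi/2)$. Then $0\le\mathcal LS_{R,M}\le u\tau/2$. In particular, $S_{R,M}$ is convex in $x$.*

*Proof* (a) Monotonicity is clear. The lower bound follows from $\ell(\psi)\ge\psi^2/4$, and the upper bounds from the choices $\psi=0$ and $\psi=\varphi$. The last inequality holds because the infimum can be restricted to $\psi\le\varphi$.

(b) Use the same $\psi$ in every term.

(c) Let $\psi_1,\psi_2$ be the minimizers on the left, and put $\psi=(M_1\psi_1+M_2\psi_2)/M$. Convexity gives $M\ell(\psi)\le\sum_iM_i\ell(\psi_i)$. The Cauchy–Schwarz inequality gives $(\varphi-\psi)^2\le R\sum_i(\varphi-\psi_i)^2/R_i$.

(d) For finite $M$, the minimizer is unique and smooth in the parameters, and it satisfies $u=(\varphi-\psi)/R=M\tan(\psi/2)$. Hence $\varphi=Ru+2\arctan(u/M)$. Differentiating gives
$$\partial_\varphi u=\frac u{\varphi-\psi+\sin\psi},$$
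which also holds for $M=\infty$. The denominator lies in $[\sin\varphi,\varphi]$. Now use $2\mathcal LS=\partial_\varphi u-u\cot\varphi$, together with $\cot\varphi\le1/\varphi$ and $1/\sin\varphi-\cot\varphi=\tau$. □

**Lemma 0.3** *Let $f>0$ and $0\le t\le f$. Let $G$ be the generating function of a planted tree with $N$ leaves.*

*(a) If the internal branches have length at least $f$ and the stem has length at least $t$, then*
$$G\ge x^2e^{-S_{f+t,\infty}},\qquad G\ge x^{2+\log N}e^{-S_{f+t,N}},\qquad G'(1)\le2+2/f.$$

*(b) If the tree is balanced, its internal branches have length at most $f$, and its stem has length at most $t$, then $G\le e^{-S_{f+t,N}}$.*

*For $N=1$, no condition on the stem is needed.*

*Proof* For $N=1$ we have $G=x$, and the claims follow from Lemma 0.2(a).

We first study a single branch. We compare $G$ with $E=x^\alpha e^{-S_{R,M}}$, where $R$ grows at unit speed along the branch, $\alpha=\alpha(R)$, and either $M=\infty$ or $M+\alpha$ is constant. Let $\psi$ be the minimizer in $S_{R,M}$. We have
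$$\partial_RS=-u^2/2,\qquad \partial_MS=\ell(\psi),\qquad \ell'(\varphi)=\tau,\qquad \mathcal L\ell(\varphi)=\tau^2/2.$$
Therefore
$$\frac1E\Big(\mathcal LE-\frac{dE}{dR}\Big)=\alpha u\tau+\frac{\alpha(\alpha-1)}2\tau^2-\mathcal LS+\alpha'\big(\ell(\varphi)-\ell(\psi)\big).\tag{2}$$
We apply Lemma 0.2(d) to (2) in three cases.

1. Let $\alpha=0$. Then (2) is nonpositive.
2. Let $M=\infty$ and $\alpha=2f/R$, for $f\le R\le2f$. Convexity of the tangent gives $\ell(\varphi)\le\varphi\tau/2=Ru\tau/2$. Since $\alpha\ge1$ and $\alpha'=-\alpha/R$, expression (2) is at least $u\tau(\alpha-1)/2\ge0$.
3. Let $M=N-\alpha$ and $\alpha=\frac12+(\alpha_0-\frac12)f/R$, for $f\le R\le2f$, where $2\le\alpha_0\le N$. Here $\alpha\ge1$ and $\ell(\varphi)-\ell(\psi)\le(\varphi-\psi)\tau=Ru\tau$. So (2) is at least $u\tau(\alpha-\frac12+R\alpha')=0$.

We now use the weak maximum principle. Let $D$ be continuous on $[0,t_0]\times[0,1]$, and smooth with $(\partial_t-\mathcal L)D\ge0$ on $(0,t_0]\times(0,1)$. If $D\ge0$ at $t=0$ and at $x\in\{0,1\}$, then $D\ge0$ everywhere. Indeed, for $\eta>0$ the function $D+\eta t$ cannot have a negative minimum.

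At $x=1$ we have $G=E=1$. At $x=0$ we have $G=0\le E$, with equality in cases 2 and 3. Hence $G\le E$ persists along a branch in case 1, and $G\ge E$ persists in cases 2 and 3.

(a) We prove by induction that a single leaf, or a tree as in (a) with stem at least $f$, satisfies
$$G\ge x\,e^{-S_{2f,\infty}}\quad\text{and}\quad G\ge x^\gamma e^{-S_{2f,N-\gamma}}\tag{3}$$
for some $\gamma$ with $1\le\gamma\le\min\{N,1+\frac14\log_2N\}$. For a leaf, take $\gamma=1$.

Otherwise, let the two subtrees at the root have $N_1,N_2$ leaves and exponents $\gamma_1,\gamma_2$. Put $\alpha_0=\gamma_1+\gamma_2$. By Lemma 0.2(b), the generating function at the bottom of the stem is at least $x^2e^{-S_{f,\infty}}$ and at least $x^{\alpha_0}e^{-S_{f,N-\alpha_0}}$. Running cases 2 and 3 for time $f$ proves (3), with
$$\gamma=\frac{\alpha_0}2+\frac14\le\frac54+\frac18\log_2(N_1N_2)\le1+\frac14\log_2N.$$
Running them only for time $t$ proves the first two claims, since $\alpha_0\le2+\log N$.

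For the third claim, note that $G\ge x^2e^{-\varphi^2/(2f)}$ with equality at $x=1$, and that $\varphi^2\sim4(1-x)$ there. Comparing derivatives gives $G'(1)\le2+2/f$.

(b) We prove by induction that a stem of length at most $f$ gives $G\le e^{-S_{R,N}}$ with $R=2f-f/N^2$. This holds for a leaf. Otherwise, Lemma 0.2(c) gives such a bound at the bottom of the stem, with
$$R=f\,\frac{2N_1^2+2N_2^2-2}{N^2}\le f-\frac f{N^2},$$
because $|N_1-N_2|\le1$. By case 1, the stem adds its length to $R$. This completes the induction and proves (b). □

### Moving the root

Let $v$ be an internal node of $T$ other than the root. Let $z$ be a point on the branch above $v$, at distance $d>0$ below the parent of $v$. We allow $z=v$. Measure time along the path that leads upwards from $z$.

Start $s\ge1$ *inner* lineages at $z$. Lineages from taxa outside $L(T_v)$ are *outer*, and they enter the path at the ancestors of $v$. A *clash* is a coalescence of an inner lineage with an outer one. Let $\mathcal N_t$ be the event that no clash occurs by time $t$. On this event, let $a_t$ and $b_t$ count the inner and outer lineages on the path. Define
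$$\mu(s)=\mathbb P(\text{the inner lineages merge into one before any clash}),$$
$$\lambda(s)=\int_0^\infty\mathbb P(\mathcal N_t,\ a_t=1)\,dt.$$
By (F1), both are nonincreasing in $s$.

The *reversed tree* is the planted tree obtained by deleting everything below $z$, attaching a new leaf to the root of $T$, and regarding $z$ as the top of the stem. Its stem has length $d$, and its internal branches are internal branches of $T$. Let $K$ be the number of lineages at its top, under the MSC on the reversed tree. Put $\beta(s)=\mathbb E\,B(s,K)$, where $B$ is the beta function.

**Lemma 0.4** *We have*
$$2\beta(s)\le\lambda(s)\le(2+ds)\,\beta(s).$$
*For every time $t$ above the root,*
$$2\,\mathbb E\big[B(a_t,b_t+1);\mathcal N_t\big]\le\lambda(s).$$

*Proof* Let $F_t(x)=\mathbb E[x^{a_t}(1-x)^{b_t};\mathcal N_t]$. Between nodes, $\partial_tF_t=\mathcal LF_t$, because
$$\mathcal L\,x^a(1-x)^b=\tbinom a2x^{a-1}(1-x)^b+\tbinom b2x^a(1-x)^{b-1}-\tbinom{a+b}2x^a(1-x)^b.$$
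Let $H_t$ be the generating function of the number of lineages of the reversed tree at position $t$ of the path. Above the root, put $H_t(x)=x$. These lineages travel downwards, so $\partial_tH_t=-\mathcal LH_t$ between nodes. Both $F_t$ and $H_t$ are polynomials that vanish at 0. Define
$$I(t)=\int_0^1\frac{F_t(x)\,H_t(1-x)}{x(1-x)}\,dx.$$

At a node where a subtree with generating function $G$ joins the path,
$$F_{t+}(x)=F_{t-}(x)\,G(1-x),\qquad H_{t-}=H_{t+}\,G.$$
So $I$ is continuous. Between nodes, integration by parts gives
$$2I'(t)=\int_0^1\big[F_t''(x)H_t(1-x)-F_t(x)H_t''(1-x)\big]dx=F_t(1)H_t'(0)-F_t'(0).$$
Here $F_t'(0)=\mathbb P(\mathcal N_t,a_t=1)$, and $F_t(1)$ equals 1 for $t<d$ and 0 for $t>d$. A clash eventually occurs, so $I(t)\to0$. Since $I(0)=\beta(s)$, we obtain
$$\lambda(s)=2\beta(s)+\int_0^dH_t'(0)\,dt.$$
For $t<d$ we have $0\le H_t'(0)\le\mathbb P(K=1)\le s\beta(s)$, because $B(s,1)=1/s$. This proves the first claim.

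Above the root, $I(t)=\mathbb E[B(a_t,b_t+1);\mathcal N_t]$, and $2I(t)=\int_t^\infty F_r'(0)\,dr\le\lambda(s)$. □

**Lemma 0.5** *Let $T\in\mathcal T(n,f)$ with $f\le1$.*

*(a) We have $\frac f4\,\mu(s)\le\lambda(s)\le(1+d)\,\mu(s)$.*

*(b) Suppose $T$ is a complete binary tree with internal branch lengths in $[f,2f]$, the node $v$ has depth $h\ge2$, and $|L(T_v)|\ge1/f$. Then*
$$\lambda(s)\le8f\mu(s)+\frac2{(h-1)f}.$$

*Proof* (a) A lone inner lineage reaches the parent of $v$ within time $d$, and from there on it clashes at rate at least 1. This gives the upper bound.

For the lower bound, let $\hat a_t$ and $\hat b_t$ be the counts obtained by running the inner and outer lineages independently, with clashes suppressed. The true process up to its first clash is this pair killed at rate $\hat a_t\hat b_t$. Let $\sigma$ be the first time that $\hat a_t=1$. Then $\mu(s)=\mathbb EY$ and $\lambda(s)=\mathbb E[YZ]$, where
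$$Y=\exp\Big(-\int_0^\sigma\hat a_t\hat b_t\,dt\Big),\qquad Z=\int_\sigma^\infty\exp\Big(-\int_\sigma^t\hat b_r\,dr\Big)dt.$$

Construct $\hat b$ from independent exponential holding times, one for each branch and each possible number of lineages in that branch. Every $\hat b_t$ is nondecreasing in these times. Given $\hat a$, both $Y$ and $Z$ are therefore bounded nonincreasing functions of them, and (F4) gives
$$\mathbb E[YZ\mid\hat a]\ge\mathbb E[Y\mid\hat a]\;\mathbb E[Z\mid\hat a].$$
Lemma 0.3(a), applied after deleting $T_v$, gives $\mathbb E\hat b_t\le4/f$ for all $t$. By Jensen's inequality, $\mathbb E[Z\mid\hat a]\ge f/4$. The lower bound follows.

(b) Suppose the inner lineages merge into one below the root, without a clash. Within time $2f$, the next subtree joins the path. It brings $K'$ lineages, where $K'$ is independent of the history of the path. By (F1) and (F3), the inner lineage then clashes within a further expected time of at most
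$$\mathbb E\frac2{K'+1}=2\int_0^1\mathbb E\,x^{K'}dx.$$
This subtree is balanced and has at least $1/f$ leaves. Lemma 0.3(b), with $2f$ in place of $f$, and Lemma 0.2(a) give
$$\mathbb E\,x^{K'}\le e^{-\varphi^2/(12f)}\le e^{-(1-x)/(3f)}.$$
So the expected time until a clash is at most $2f+6f$, and this case contributes at most $8f\mu(s)$ to $\lambda(s)$.

Otherwise the inner lineages take time at least $(h-1)f$ to merge. By (F3) and Markov's inequality, this has probability at most $2/((h-1)f)$. Above the root, the expected further time until a clash is at most 1. □

### An integral over the simplex

Let $p_3(v)$ be the probability that a gene tree contains the subtree-bipartition at $v$. Let $p_2(v)$ be the probability that it contains the clade $L(T_v)$. For a non-root internal node $v$ of $T\in\mathcal T(n,f)$, we define $q$ planted trees, called *arms*.

- For $q=3$, take $z=v$. The arms are the two subtrees below $v$, with the branches leading to $v$ as stems, and the reversed tree.
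- For $q=2$, take $z$ to be the midpoint of the branch above $v$. The arms are the part of $T$ below $z$ and the reversed tree.

The arms have $n+1$ leaves in total. Each is a single leaf or has a stem of length at least $(q-1)f/2$. Let $G_1,\dots,G_q$ be their generating functions, and let $K_1,\dots,K_q$ be independent counts with these generating functions. The reversed tree is listed last.

Put $s=K_1+\dots+K_{q-1}$. Let $\rho=1$ for $q=2$, and $\rho=2/\big((s-1)\binom s{K_1}\big)$ for $q=3$. Each coalescence among the inner lineages picks a uniform pair, independently of the counts and of the time of the first clash. So (F3) gives
$$p_q(v)=\mathbb E[\rho\,\mu(s)].\tag{4}$$

Let $\Delta=\{x\in[0,1]^q:\sum_ix_i=1\}$, with measure $dx=dx_1\cdots dx_{q-1}$. Put
$$V=\int_\Delta\prod_iG_i(x_i)\,dx,\qquad V^*=\int_\Delta\prod_i\frac{G_i(x_i)}{x_i}\,dx.$$

**Lemma 0.6** *We have $\mathbb E[\rho\lambda(s)]\ge2V$ and $V^*\le(n+3)^3V$. If $d\le f\le1$, then $\mathbb E[\rho\lambda(s)]\le6V^*$.*

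*Proof* Let $m=\sum_iK_i\le n+1$. Dirichlet's integral gives
$$V=\mathbb E\frac{\prod_iK_i!}{(m+q-1)!},\qquad V^*=\mathbb E\frac{\prod_i(K_i-1)!}{(m-1)!},$$
so $V^*\le(n+3)^3V$. Next,
$$\rho\,B(s,K_q)=w\,\frac{\prod_i(K_i-1)!}{(m-1)!},$$
where $w=1$ for $q=2$ and $w=2K_1K_2/(s(s-1))$ for $q=3$. In both cases,
$$\frac{\prod_iK_i}{m(m+1)\cdots(m+q-1)}\le w\le1.$$
Hence $V\le\mathbb E[\rho\beta(s)]\le V^*$, and Lemma 0.4 gives $\mathbb E[\rho\lambda(s)]\ge2V$.

Finally, $\rho\beta(s)$ is nonincreasing in $K_1,\dots,K_{q-1}$, and $\mathbb Es\le4/f$ by Lemma 0.3(a). If $d\le f$, then Lemma 0.4 and (F4) give
$$\mathbb E[\rho\lambda(s)]\le(2+f\,\mathbb Es)\,\mathbb E[\rho\beta(s)]\le6V^*.\qquad□$$

## Results

Throughout this section, $0<f\le1$ and $R=(q+1)f/2$. Let $x^\circ=(1/q,\dots,1/q)$ and $\Psi(x)=\sum_i\varphi(x_i)^2$, so that $\Psi(x^\circ)/(2R)=\kappa_q/f$.

Since $\mathcal L\varphi^2=1-\varphi\cot\varphi>0$, the function $\varphi(x)^2$ has a positive second derivative on $(0,1)$. By symmetry, $x^\circ$ is the unique minimum of $\Psi$ on $\Delta$, and this minimum is nondegenerate. Compactness then gives
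$$c\,|x-x^\circ|^2\le\Psi(x)-\Psi(x^\circ)\le C\,|x-x^\circ|^2\qquad(x\in\Delta).\tag{5}$$

### A guarantee for every species tree

**Theorem 0.7** *For $n\ge6$, every internal node $v$ of every $T\in\mathcal T(n,f)$ satisfies*
$$p_q(v)\ge c\,f^{(q-3)/2}e^{-\kappa_q/f}\qquad\text{and}\qquad p_q(v)\ge n^{-C}e^{-\Phi_q(n,f)}.$$

*Proof* Adding taxa to $T$ cannot increase $p_q(v)$. Indeed, if the larger gene tree contains the enlarged clade or subtree-bipartition, then its restriction contains the original one, and (F1) applies.

For the first bound, we enlarge $T$ in three steps.

1. Cut each internal branch into pieces with lengths in $[f,2f]$, and attach a new leaf at each cut.
2. Add outgroups above the root, at spacing $f$, until $v$ has a large depth $h$.
3. Repeatedly replace leaves by cherries with stem $f$, until all leaves have the same depth and $v$ has at least $1/f$ descendant leaves.

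In the enlarged tree, (4) and Lemmas 0.5(b) and 0.6 give
$$2V\le8f\,p_q(v)+\frac2{(h-1)f}.$$
By Lemma 0.3(a),
$$V\ge\int_\Delta\Big(\prod_ix_i^2\Big)e^{-\Psi(x)/(2R)}dx\ge c\,f^{(q-1)/2}e^{-\kappa_q/f}.$$
The last step uses (5) on the region $|x-x^\circ|\le\sqrt f/6$. This bound does not depend on $h$, so letting $h\to\infty$ proves the first claim.

For the second bound, return to $T$. If $v$ is the root, add one outgroup at distance $f$ above it. Shorten the branch above $v$ to length $f$. This cannot increase $p_q(v)$. To see this, take $z=v$: extra length at the bottom of the branch only reduces the number of inner lineages, and $\mu$ is nonincreasing in that number.

Now $d\le1$, so (4) and Lemmas 0.5(a) and 0.6 give $p_q(v)\ge V$. Let the arms have $N_1,\dots,N_q$ leaves, with total $n'\le n+2$. Since $G_i$ has nonnegative coefficients and degree at most $N_i$, we have $G_i(\theta x)\ge\theta^{N_i}G_i(x)$ for $0\le\theta\le1$. The region of $\Delta$ where every $x_i\ge(1-1/n')/q$ has measure at least $1/(2n'^2)$. Hence
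$$V\ge\frac1{8n'^2}\prod_iG_i(1/q)\ge n^{-C}\exp\Big(-\sum_iS_{R,N_i}(1/q)\Big),$$
by Lemma 0.3(a). By Lemma 0.2(a) and (b), the last sum is at most $\Phi_q(n+2,f)\le\Phi_q(n,f)+2\log3$. □

### A hard species tree

**Theorem 0.8** *For every integer $N\ge2$ there is a tree $T_1\in\mathcal T(qN,f)$ with a subtree-bipartition (for $q=3$) or a bipartition (for $q=2$) whose probability $p^*$ of occurring in a gene tree satisfies*
$$p^*\le1-\frac2{3e}\qquad\text{and}\qquad p^*\le\frac{CN^3}f\,e^{-\Phi_q(qN,f)}.$$
*If $N\ge2/f^2$, then also $p^*\le Cf^{(q-3)/2}e^{-\kappa_q/f}$.*

*Proof* Take $q$ copies of a balanced planted tree with $N$ leaves, internal branches of length $f$ and a stem of length $(q-1)f/2$. Glue the tops of the stems at a point $z$. For $q=3$, let $v=z$. For $q=2$, the two stems form one branch of length $f$, and we let $v$ be the root of the first copy.

Delete one leaf of the last copy and root the tree at its former neighbour. Call the result $T_0$. The arms of $T_0$ at $v$ are exactly the $q$ copies. Obtain $T_1$ by adding an outgroup $o$ at distance $f$ above the root of $T_0$. Let $p^*$ refer to the subtree-bipartition at $v$ when $q=3$, and to the bipartition of the branch above $v$ when $q=2$.

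Choose one taxon below each child of $v$, one below the sibling of $v$, and $o$. Either event forces the gene tree to agree with $T_1$ on this quartet, whose internal length is $f$. So (F2) gives the first bound.

We next show that
$$p^*\le36\,V^*/f,\tag{6}$$
where $V^*$, $\lambda$ and $p_q(v)$ are computed in $T_0$. By (4) and Lemmas 0.5(a) and 0.6, $p_q(v)\le24V^*/f$. Adding $o$ cannot increase this probability, which proves (6) for $q=3$.

For $q=2$, the bipartition also occurs if the complement of $L(T_v)$ is a clade. Let $t$ be the time at which $o$ joins the path. The complement contains $o$, so it can be a clade only on $\mathcal N_t$. Given $\mathcal N_t$, $a_t=a$ and $b_t=b$, there are $a+b+1$ exchangeable lineages. A tree on them has at most $(a+b+1)/(b+1)$ clades of size $b+1$. The conditional probability that the complement is a clade is therefore at most
$$\frac{a+b+1}{b+1}\binom{a+b+1}{b+1}^{-1}=a\,B(a,b+1)\le s\,B(a,b+1).$$
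By Lemma 0.4, (F4) and Lemma 0.6, the unconditional probability is at most
$$\tfrac12\,\mathbb E[s\lambda(s)]\le\tfrac12\,\mathbb Es\;\mathbb E\lambda(s)\le12V^*/f.$$
This proves (6).

Lemma 0.3(b) gives $G_i\le e^{-S_{R,N}}$. Since $S_{R,N}$ is convex in $x$,
$$V\le e^{-qS_{R,N}(1/q)}=e^{-\Phi_q(qN,f)}.$$
Together with (6) and $V^*\le(qN+2)^3V$, this proves the second bound.

Now let $N\ge2/f^2$. Then $2/N\le R^2$, so $1/(R+2/N)\ge1/R-1$. By Lemma 0.2(a), $G_i\le Ce^{-\varphi^2/(2R)}$.

For $0<\delta<1/6$, let $x^\delta$ have coordinates $\max\{x_i,\delta\}$. If $x^\delta\ne x$, then $|x-x^\circ|\ge1/6$. Since $\Psi$ is uniformly continuous on $[0,1]^q$, (5) lets us fix an absolute constant $\delta$ such that
$$\Psi(x^\delta)\ge\Psi(x^\circ)+c\,|x-x^\circ|^2\qquad(x\in\Delta).$$
The function $G_i(y)/y$ is nondecreasing, so $G_i(x_i)/x_i\le G_i(x_i^\delta)/\delta$. Hence
$$V^*\le C\int_\Delta e^{-\Psi(x^\delta)/(2R)}dx\le Cf^{(q-1)/2}e^{-\kappa_q/f}.$$
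The last claim now follows from (6). □

### The number of genes

*Proof of Theorem 0.1* We begin with the upper bounds. Let $p$ be the larger of the two lower bounds in Theorem 0.7. With probability at least $1-ne^{-kp}$, the $k$ gene trees contain every subtree-bipartition of $T$ (for $q=3$) or every clade of $T$ (for $q=2$). Containing every clade implies a bipartition cover.

For CTC, fix three taxa and an incorrect triplet on them. For each gene, subtract the indicator of that triplet from the indicator of the correct one. By (F2), this difference has mean at least $1-e^{-f}\ge f/2$, and it lies in $[-1,1]$. By Hoeffding's inequality and a union bound, every correct triplet is strictly more frequent than both alternatives, except with probability at most $n^3e^{-kf^2/8}$.

On this event $T$ has a strictly higher score than every other binary tree, so it is the unique CTC solution whenever it is feasible. Therefore
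$$k_2\le Cp^{-1}\log(n/\varepsilon),\qquad k_3\le C\big(p^{-1}+f^{-2}\big)\log(n/\varepsilon).\tag{7}$$
Since $f^{-2}\le Ce^{\kappa_3/f}$, part (a) follows.

For the lower bounds, fix $N\ge2$ with $qN\le n$, and put $J=\lfloor n/(qN)\rfloor$. Form a tree in $\mathcal T(n,f)$ that has $J$ disjoint copies of $T_1$ as subtrees, each below a branch of length $D$. (If $n=qN$, use $T_1$ itself.) As $D\to\infty$, the lineages of each copy merge within that branch with probability tending to 1. So the restrictions of a gene tree to the copies converge in distribution to independent gene trees of $T_1$.

Success requires the distinguished split of each copy to occur in some restricted gene tree. With $k=k_q(n,f,\varepsilon)$, letting $D\to\infty$ gives
$$1-\varepsilon\le\big(1-(1-p^*)^k\big)^J\le\exp\big(-J(1-p^*)^k\big).$$
Thus $J(1-p^*)^k\le-\log(1-\varepsilon)\le1.4\,\varepsilon$. Since $J/\varepsilon\ge2$ and $p^*\le1-2/(3e)$, we obtain
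$$k_q\ge\frac c{p^*}\log(J/\varepsilon).\tag{8}$$

For (b), take $N=\lceil2/f^2\rceil$. Then $qN\le9/f^2\le n^{2/3}$, so $J\ge\lfloor n^{1/3}\rfloor\ge n^{1/6}$. Now apply (8) and the last claim of Theorem 0.8.

For (c), first let $n\ge(3/f)^3$. Then (1) gives $|\Phi_q(n,f)-\kappa_q/f|\le1$, and (c) follows from (a) and (b).

If $n<(3/f)^3$, every fixed power of $n$ is at most $(2/f)^C$. The upper bound then follows from (7) and the second bound of Theorem 0.7. For the lower bound, use (8) with $N=\lfloor n/q\rfloor$ and the second bound of Theorem 0.8. It remains to note that $\Phi_q(qN,f)\ge\Phi_q(n,f)-2\log3$ by Lemma 0.2(a), and that $\log(n/\varepsilon)\le n\log(1/\varepsilon)$. □

The lower bounds for $q=3$ do not use the triplet score. They hold for every method whose output contains only subtree-bipartitions of the gene trees.

**Corollary 0.9** *Assume the hypotheses of Theorem 0.1.*

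*(a) All three bounds for $q=2$ also hold for the number of genes that ASTRAL needs to recover the unrooted species tree, when its search is confined to the bipartitions of the gene trees.*

*(b) Suppose CTC may use $A_1|A_2$ whenever each of $A_1$, $A_2$ and $A_1\cup A_2$ is a clade of some gene tree. Then $C\sqrt f\,e^{\pi^2/(6f)}\log(n/\varepsilon)$ genes suffice to recover $T$ with probability at least $1-\varepsilon$.*

*Proof* In (a), the true tree is feasible exactly when the gene trees form a bipartition cover. In (b), it is feasible once all its clades occur, and Theorem 0.7 with $q=2$ bounds the probability of each clade. By (F2), the Hoeffding argument applies to quartets as well as triplets. It requires $Cf^{-2}\log(n/\varepsilon)$ genes, which the stated upper bounds absorb. □

### Comparison with earlier bounds

The sufficient number of genes in [7, Theorem 2.9], which improves on [6], is the least $k$ with
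$$\sum_{N=2}^{n-2}(1-w_N)^k\le\varepsilon.$$
Here $w_N=G'(0)$ for the balanced planted tree with $N$ leaves and all branch lengths equal to $f$. Lemmas 0.2(a) and 0.3(b) give
$$w_N\le\frac{G(f)}f\le\frac1f\exp\Big(-\frac{\varphi(f)^2}{4(f+1/N)}\Big).$$
Let $f\to0$ and $nf\to\infty$. Then $\varphi(f)\to\pi$, and the terms with $N\ge n/2$ force
$$k\ge e^{(\pi^2/4-o(1))/f}\log(n/\varepsilon).$$
Theorem 0.1(a) lowers the constant in the exponent from $\pi^2/4$ to $\pi^2/6$, and Theorem 0.1(b) shows that $\pi^2/6$ is optimal.

## Discussion and Conclusions

Theorem 0.1 replaces the consistency theorem for constrained CTC by a finite-sample guarantee with a matching worst-case lower bound on large trees. The triplet score alone identifies the species tree from $O(f^{-2}\log(n/\varepsilon))$ true gene trees. For $n\ge(3/f)^3$, the constrained estimator needs $\Theta(e^{\kappa_3/f}\log(n/\varepsilon))$, and the extra genes serve only to make the true tree feasible. Corollary 0.9(a) gives the same kind of separation for ASTRAL, which answers the question raised in [5] in the worst case.

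The choice of search space changes the exponent. Assembling subtree-bipartitions from the clades of different gene trees gives at most $(2nk)^2$ candidates, so the dynamic program of [4] remains polynomial. By Corollary 0.9(b), this lowers the exponent in the guarantee from about $2.738/f$ to about $1.645/f$.

The results assume true gene trees with one lineage per taxon, and we have not optimized the absolute constants. The lower bounds concern the worst species tree, and they do not apply to implementations that enlarge the search space by other heuristics. For $n<(3/f)^3$, the bounds still differ by a factor polynomial in $2/f$. Removing that factor and allowing for gene tree estimation error remain open.
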